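\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\FF{\mathbb{F}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}

\begin{document}

\title{Linear secure network codes can lose an exponential factor when relays are deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure unicast over acyclic networks whose relays have no private randomness. Eve attacks one edge set from a prescribed collection, and correct decoding is required when she replaces no symbol. On the one-hop relay network, Hayashi and Cai found that non-linear codes can outperform linear codes and can be broken by error injection. Both effects disappear there under block coding. We show that, on other networks, both affect the capacity by unbounded factors.

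Our main result is a network with $35\ell+1$ unit edges and randomness only at the source. On it, a non-linear code attains rate $1$ with perfect secrecy against adaptive and active attacks, while the best rate of linear codes over all finite fields and abelian groups is $(4/5)^\ell$. Together with a general upper bound, this shows that the worst-case loss of linear codes in this model is $2^{\Theta(|E|)}$ for $|E|$ edges.

In the same model, active attacks can reduce the zero-error, perfect-secrecy capacity by a factor $\Omega(\sqrt{|E|})$, but they never reduce the capacity with vanishing error and leakage. If the only randomness is at a key server separate from the source, either linearity or an active attack can reduce the capacity from $1$ to $0$. Leakage is measured throughout for the worst pair of messages.
\end{abstract}

\section{Introduction}
A secure network code hides a message from an adversary, Eve, who has access to some of the channels. Cai and Yeung \cite{CY} showed that linear codes are optimal when all edges have unit capacity and Eve may read any $r$ of them. For other collections of wiretap sets, the cut-set bound need not be attainable \cite{CHK}. The paper \cite{CG} showed that linear codes can be suboptimal for single-source secure network coding. The paper \cite{HHLK} reduced multiple-unicast network coding to secure unicast, and the paper \cite{CLE} studied keys generated at a node other than the source.

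Hayashi and Cai \cite{HC} considered one use of the one-hop relay network. They allowed no randomness at the relay, because good random number generators are costly. They proved that no scalar linear code is even imperfectly secure, whereas some non-linear codes are. Their binary code fails under an {\it active attack}, in which Eve replaces a symbol in order to learn more. Over larger alphabets, they resisted this attack with anti-Latin squares. These results are reviewed in \cite{H23}, and the squares were extended to hypercubes in \cite{NHGT}.

Those results concern a single transmission and a weak form of secrecy. On the relay networks solved in \cite{CH}, which include the one-hop network, vector linear codes attain the capacity and active attacks do not change it. Two questions therefore remain for general networks with deterministic relays.

The first question is how much rate linearity can cost. For ordinary network coding with several sessions, a constant gap was found in \cite{DFZ} and a polynomial gap in \cite{BKL}. More than a polynomial gap is impossible there, since linear codes can serve the sessions in turn. Secret sharing has gaps that are super-polynomial in the number of parties \cite{PR}. However, its usual translation into a network has one terminal for each minimal authorized set, and the gap is at most the number of terminals. To our knowledge, no gap super-polynomial in the number of edges has been shown (see Table \ref{T1}).

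The second question is how much rate an active attack can cost. The reduction theorem of \cite{HOKC} states that an active attack on a linear code reveals no more than a passive attack on the same edges. The example of \cite{HC} shows that this fails for non-linear codes. Once linear codes are far from optimal, that theorem says little about the capacity.

\begin{table}[t]
\caption{Advantage of non-linear codes over linear codes}
\label{T1}
\centering
\begin{tabular}{|l|l|l|}
\hline
 & setting & advantage\\
\hline
Paper \cite{CY} & any $r$ unit edges are read & none\\
Paper \cite{CH} & relay network, $r_i$ edges are attacked in level $i$ & none\\
Paper \cite{HC} & one-hop relay network, single transmission & imperfect security\\
Papers \cite{DFZ,BKL} & several sessions, no attack & constant, polynomial factor\\
\hline
Theorems \ref{Th1}, \ref{Th2} & general wiretap sets, randomness only at the source & factor $2^{\Theta(|E|)}$ in the worst case\\
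Corollary \ref{Co1} & general wiretap sets, randomness only at a key server & capacity $1$ versus $0$\\
\hline
\end{tabular}
\end{table}

We address both questions by proving the following facts.
\begin{enumerate}
\item[(1)] When only the source has randomness, the worst-case ratio between the capacity and the linear capacity is $2^{\Theta(|E|)}$. The non-linear code giving the lower bound is explicit, has zero error, and is perfectly secure against adaptive and active attacks.
\item[(2)] In the same model, active attacks can reduce the zero-error, perfect-secrecy capacity by a factor $\Omega(\sqrt{|E|})$.
\item[(3)] In the same model, active attacks cost no rate on any network when the error and the leakage only have to vanish asymptotically.
\item[(4)] When the source is deterministic and a separate key server has the only randomness, linearity can reduce the capacity from $1$ to $0$, and so can an active attack.
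\end{enumerate}
Our examples use specially designed collections of wiretap sets. For (1), some departure from the setting of \cite{CY} is unavoidable. The claim about active attacks in (4) uses our requirement that every pair of messages be indistinguishable. We do not claim it for leakage averaged over a long uniform message.

Several ingredients come from earlier work. Combining incompatible characteristics is the idea of \cite{DFZ}, and the multiplication of losses along a chain of deterministic relays appears in \cite{CH}. What we add is a stage that loses nothing in one characteristic and loses a fixed fraction of the remaining secrecy in every other characteristic. The code in Section \ref{S4} is a small non-interactive secure computation of a masked majority, in the spirit of \cite{BGIKMP}. Section \ref{S5} uses the algebraic manipulation detection code of \cite{CDFPW}. Such codes have also been used to protect circuits \cite{GIPST} and trusted-repeater networks \cite{RSV}.

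Section \ref{S2} defines the model. Section \ref{S3} compares linear and non-linear codes. Section \ref{S4} gives the networks on which active attacks reduce the capacity. Section \ref{S5} proves the reduction theorem for non-linear codes, and Section \ref{S6} concludes.

\section{Formulation}\label{S2}
A network is a finite directed acyclic graph with edge set $E$ and positive integer capacities $c(e)$. Its source, Alice, has no incoming edge, and its terminal, Bob, has no outgoing edge. It comes with a non-empty collection $\cA$ of subsets of $E$ that is closed under taking subsets. We specify $\cA$ by its maximal members. We consider two locations for the randomness.
\begin{description}
\item[(R1)] Alice has unlimited private randomness, and all other nodes are deterministic.
\item[(R2)] A key server, which is a further node without incoming edges, has unlimited private randomness. All other nodes, including Alice, are deterministic.
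\end{description}
The remaining nodes are called relays. Condition (R1) is the one used in \cite{HC}. Logarithms are to base $2$.

A code of length $n$ has a message set $\cM$ and an alphabet of size at most $2^{nc(e)}$ for each edge $e$. It specifies Alice's encoder, Bob's decoder, a map from incoming to outgoing symbols at each relay, and, under (R2), the distribution of the server's output. We call the code {\it linear} when every alphabet is a finite abelian group and every relay applies a homomorphism. No condition is placed on Alice, Bob, or the server. This class contains all scalar and vector linear codes over finite fields and rings, as well as time sharing among them.

In a {\it passive attack}, Eve reads a fixed set $A\in\cA$. In an {\it active attack}, she performs a sequence of actions, each chosen according to what she has seen. An action either reads the symbol that the tail of an edge has transmitted, or delivers a transmitted symbol to the head of its edge. If she reads a symbol before delivering it, she may deliver any letter in its place. A node transmits once all its incoming symbols have been delivered. The set of edges that she reads must belong to $\cA$, but she may choose it adaptively. Her view is the list of her actions and readings. We evaluate a code by two quantities.
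\begin{description}
\item[(B1)] (Recoverability) The error $\epsilon$ is the largest decoding error probability of a message when no symbol is replaced.
\item[(B2)] (Secrecy) The leakage is the largest total variation distance between Eve's views for two messages. We write $\delta_P$ for its maximum over passive attacks and $\delta_A$ for its maximum over active attacks.
\end{description}
Private coins cannot increase the leakage, so we take Eve to be deterministic.

The capacity $C_P$ is the supremum of $\limsup\frac1n\log|\cM|$ over sequences of codes with $n\to\infty$ and $\epsilon,\delta_P\to0$. Replacing $\delta_P$ by $\delta_A$ defines $C_A$. Requiring the error and the leakage to be exactly zero, as in \cite{CH}, defines $C_P^0$ and $C_A^0$. Restricting $C_P$ to linear codes defines $C_L$. Thus $C_P$ is the largest of the five capacities, and $C_A^0\le\min\{C_A,C_P^0\}$.

Let $M$ be a uniform message, $U_B$ the input of Bob, and $V$ the view in a passive attack. Then
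\begin{align}
H(M|U_B)\le\epsilon\log|\cM|+1,\qquad I(M;V)\le\delta_P\log|\cM|+1.\label{E1}
\end{align}
The first bound is Fano's inequality. For the second, couple $M$ with a uniform $M'$ that is independent of $V$ and satisfies $\Pr(M\ne M')\le\delta_P$. Then apply Fano's inequality to the last term of $H(M'|V)\le H(M|V)+H(M'|M)$. Since $H(M|V)\le H(M|U_B)+H(U_B|V)$, we obtain
\begin{align}
(1-\epsilon-\delta_P)\log|\cM|\le H(U_B|V)+2.\label{E2}
\end{align}

In the {\it constant attack} $(A,z)$, Eve reads every edge $e\in A$ and delivers a fixed letter $z_e$ on it.

\begin{lemma}\label{L1}
Suppose that, in every constant attack with $A\in\cA$, the distribution of the readings does not depend on the message. Then $\delta_A=0$.
\end{lemma}
\begin{proof}
Fix an active attack and a possible view $\tau$. This view specifies the set $A$ that is read, the readings $y$, and the letters $z$ delivered on $A$. Fix the message and the random numbers of the code.

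If the attack produces $\tau$, its execution agrees on every edge with that of the constant attack $(A,z)$, by induction along the graph. So the constant attack reads $y$. Conversely, suppose that the constant attack reads $y$. Induction along the actions in $\tau$ shows that the two executions agree and that the given attack produces $\tau$. Hence $\tau$ has the same probability as $y$, and this probability does not depend on the message.
\end{proof}

We also use the coset code of Ozarow and Wyner \cite{OW}. For $\mu\le N\le2^\kappa$, it encodes a message in $\FF_{2^\kappa}^\mu$ as a uniformly chosen preimage in $\FF_{2^\kappa}^N$ under a $\mu\times N$ Vandermonde matrix. Any $\mu$ columns are independent, so any $N-\mu$ coordinates of the codeword are uniform for every message.

\section{Linear and non-linear codes}\label{S3}
This section establishes the following two theorems.

\begin{theorem}\label{Th1}
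For every $\ell\ge1$, there is a network $\cS_\ell$ with $35\ell+1$ edges of unit capacity such that, under (R1),
\begin{align*}
C_A^0=C_P=1,\qquad C_L=(4/5)^\ell.
\end{align*}
\end{theorem}

\begin{theorem}\label{Th2}
Under (R1), every network satisfies $C_P\le3^{|E|/3}C_L$.
\end{theorem}

\subsection{The network}
For $p\in\{2,3\}$, a {\it stage of type $p$} joins a node $u$ to a node $u'$ as in Fig. \ref{F1}. It contains relays $v_0,v_1,\dots,v_{p+1},v_*$ and one more relay $w$. Each $v_j$ has an edge from $u$, a {\it key edge} from Alice with symbol $X_j$, and one outgoing edge with symbol $Y_j$. The edges carrying $Y_1,\dots,Y_{p+1}$ enter $w$, and those carrying $Y_0$ and $Y_*$ enter $u'$. One edge from $w$ to $u'$ carries $Z$. The stage has $3(p+3)+1$ edges, that is, $16$ or $19$. Naming edges by their symbols, we define
\begin{align*}
A_0&:=\{Y_0,Y_*\}\cup\{X_1,\dots,X_{p+1}\},\\
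A_i&:=\{Y_i,Y_*,Z\}\cup\{X_j:0\le j\le p+1,\ j\ne i\}\qquad(1\le i\le p+1).
\end{align*}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node[nd] (u) at (0,0) {$u$};
\node[nd] (w) at (6,0) {$w$};
\node[nd] (t) at (8.5,0) {$u'$};
\foreach \n/\l/\y in {a/0/2.6,b/1/1.3,c/2/0,d/3/-1.3,e/*/-2.6}{
\node[nd] (\n) at (3.5,\y) {$v_{\l}$};
\draw[->] (u)--(\n);
\draw[->,dashed] (3.5,\y+0.85)--node[right,pos=0.2]{\scriptsize$X_{\l}$}(\n);}
\draw[->] (b)--node[above]{\scriptsize$Y_1$}(w);
\draw[->] (c)--node[above]{\scriptsize$Y_2$}(w);
\draw[->] (d)--node[below]{\scriptsize$Y_3$}(w);
\draw[->] (a)--node[above]{\scriptsize$Y_0$}(t);
\draw[->] (e)--node[below]{\scriptsize$Y_*$}(t);
\draw[->] (w)--node[above]{\scriptsize$Z$}(t);
\end{tikzpicture}
\caption{A stage of type $2$. The dashed edges are the key edges.}
\label{F1}
\end{figure}

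The network $\cS_\ell$ begins with one edge from Alice to a relay $u_0$. For $t=1,\dots,2\ell$, a stage joins $u_{t-1}$ to $u_t$. Its type is $2$ for odd $t$ and $3$ for even $t$. Bob is $u_{2\ell}$. Eve chooses one of the sets $A_i$ in each stage.

Let $U$ be the input of $u$, and let $U'=(Y_0,Z,Y_*)$ be the input of $u'$. When no symbol is replaced, every code has the following property.
\begin{description}
\item[(P)] For each $i$, the input $U'$ is a function of $U$ and the symbols on $A_i$.
\end{description}
Indeed, for $i=0$ only $Z$ is unread, and it is determined by $U,X_1,\dots,X_{p+1}$. For $i\ne0$ only $Y_0$ is unread, and it is determined by $U$ and $X_0$.

Let $U_0$ be the input of $u_0$. For any maximal wiretap set, (P) gives $H(U_B|V)\le H(U_0)\le n$. Hence \eqref{E2} gives $C_P\le1$.

\subsection{Perfectly secure non-linear code for active attacks}
We first describe a code for one stage. It depends on a finite abelian group $G$ and integer weights $\lambda_0,\dots,\lambda_{p+1},\lambda_*$. The keys $X_0,\dots,X_{p+1}$ are independent and uniform on $G$, and $X_*:=-(X_0+\dots+X_{p+1})$. The node $u$ sends the same $K\in G$ to every $v_j$, and
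\begin{align*}
Y_j:=\lambda_jK+X_j,\qquad Z:=Y_1+\dots+Y_{p+1}.
\end{align*}
The node $u'$ computes $Y_0+Z+Y_*=(\lambda_0+\dots+\lambda_{p+1}+\lambda_*)K$. We say that the weights {\it block} $A_0$ if $\lambda_0+\lambda_*$ annihilates $G$. For $i\ne0$, they block $A_i$ if both
\begin{align*}
\lambda_i+\lambda_*\qquad\text{and}\qquad\sum_{1\le j\le p+1,\ j\ne i}\lambda_j
\end{align*}
annihilate $G$.

\begin{lemma}\label{L2}
Suppose that the weights block $A_i$. In any passive or constant attack on a subset of $A_i$, the distribution of the readings does not depend on $K$.
\end{lemma}
\begin{proof}
Consider the passive attack on $A_i$. For each $K$, the symbols $Y_i$ and $X_j$ with $j\notin\{i,*\}$ are independent and uniform. By the blocking conditions, the other readings are the following fixed functions of them, where the second is needed only for $i\neq0$:
\begin{align*}
Y_*=-Y_i-\sum_{0\le j\le p+1,\ j\ne i}X_j,\qquad
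Z=Y_i+\sum_{1\le j\le p+1,\ j\ne i}X_j.
\end{align*}
In a constant attack, the only reading that a replacement can affect is $Z$. It changes by the sum of the differences between the delivered and transmitted symbols on the attacked edges among $Y_i,X_1,\dots,X_{p+1}$. So all readings are fixed functions of the passive readings.
\end{proof}

Take $G_2:=\FF_2^n$ and $G_3:=\FF_3^{\lfloor n/\log3\rfloor}$, and let $\cM:=G_3$. Fix an injection $\iota:G_3\to G_2$ and a map $\pi:G_2\to G_3$ with $\pi\circ\iota=\mathrm{id}$. In each stage of type $p$, we use the group $G_p$, fresh keys, and the weights
\begin{align}
\lambda_0=\dots=\lambda_{p+1}=1,\qquad\lambda_*=-1.\label{E3}
\end{align}
Since $p$ annihilates $G_p$, these weights block every $A_i$. Their sum is $p+1$, so $u'$ recovers $K$. Alice sends $\iota(M)$ to $u_0$. Between two stages, $u_t$ converts the recovered value by $\pi$ or by $\iota$. Bob obtains $M$ without error, and $\log|\cM|>n-\log3$.

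Now consider a constant attack. Fix the message and the keys of the first $t-1$ stages. This fixes the readings in those stages and the value $K$ sent by $u_{t-1}$, which Eve may have altered. By Lemma \ref{L2}, the readings in stage $t$ have the same distribution whatever we have fixed. Hence the joint distribution of all readings does not depend on the message. Lemma \ref{L1} gives $\delta_A=0$, and so $C_A^0=C_P=1$.

\subsection{Upper bound for linear codes}
A finite abelian group is the direct sum of its even part, whose order is a power of $2$, and its odd part, whose order is odd. We mark the two components of a symbol by superscripts $\mathrm e$ and $\mathrm o$. Homomorphisms respect this decomposition, so (P) holds for each component of a linear code. The next lemma allows any joint distribution of $U_0$ and the keys. In particular, the keys may depend on the message.

\begin{lemma}\label{L3}
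For every linear code on $\cS_\ell$, there is a passive attack whose view $V$ satisfies
\begin{align}
H(U_B|V)\le(4/5)^\ell H(U_0^{\mathrm e})+(3/4)^\ell H(U_0^{\mathrm o}).\label{E4}
\end{align}
\end{lemma}
\begin{proof}
{\bf Step (1):} Consider a stage of type $p$, and let $V$ be Eve's view in the earlier stages. In this step, each symbol of the stage stands for its odd component if $p=2$ and for its even component if $p=3$. Multiplication by $p$ is then invertible. Let $V_i$ be the symbols on $A_i$, and put
\begin{align*}
h:=H(U|V),\qquad h_i:=H(U'|V,V_i).
\end{align*}
By linearity, there are homomorphisms $\gamma_j,\xi_j$ and functions $W_j$ of $U$ such that
\begin{align*}
Z=\sum_{j=1}^{p+1}\gamma_j(Y_j),\qquad\gamma_j(Y_j)=W_j+\xi_j(X_j).
\end{align*}
Put $W:=W_1+\dots+W_{p+1}$ and $T_i:=W-W_i$. For $1\le i\le p+1$, we have
\begin{align*}
T_i=Z-\gamma_i(Y_i)-\sum_{1\le j\le p+1,\ j\ne i}\xi_j(X_j).
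\end{align*}
So $T_i$ is a function of $V_i$ as well as a function of $U$. With (P), this gives
\begin{align}
h_i\le H(U|V,V_i)\le H(U|V,T_i)=h-H(T_i|V).\label{E5}
\end{align}
On the other hand, $V_0$ and $W$ determine $U'$. Since $T_1+\dots+T_{p+1}=pW$, the variables $T_i$ determine $W$. Hence
\begin{align}
h_0\le H(W|V)\le\sum_{i=1}^{p+1}H(T_i|V).\label{E6}
\end{align}
Adding \eqref{E5} and \eqref{E6} gives $h_0+\dots+h_{p+1}\le(p+1)h$. Therefore some $i$ satisfies $h_i\le\frac{p+1}{p+2}h$.

{\bf Step (2):} We choose such an $i$ in each stage in turn. The choice depends only on the code, so it defines a fixed wiretap set. Eve reads both components, which can only lower the conditional entropies.

A stage of type $2$ multiplies the conditional entropy of the odd component by at most $3/4$. A stage of type $3$ multiplies that of the even component by at most $4/5$. By (P), no stage increases that of the other component. Now \eqref{E4} follows from $H(U_B|V)\le H(U_B^{\mathrm e}|V)+H(U_B^{\mathrm o}|V)$.
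\end{proof}

The alphabet of $U_0$ has at most $2^n$ elements, so $H(U_0^{\mathrm e})+H(U_0^{\mathrm o})\le n$. Hence \eqref{E2} and \eqref{E4} give $C_L\le(4/5)^\ell$. The same lemma gives a complete failure of linear codes under (R2).

\begin{corollary}\label{Co1}
Let the key edges of $\cS_3$ start at a key server instead of Alice. Under (R2), this network has $C_A^0=C_P=1$ and $C_L=0$.
\end{corollary}
\begin{proof}
The keys of our non-linear code are independent of the message, so the server can generate them. The bound $C_P\le1$ and Lemma \ref{L3} are unchanged. Now $U_0$ is a function of $M$, so each of its components has entropy at most $\log|\cM|$. Since $(4/5)^3+(3/4)^3<0.94$, every linear code satisfies $(0.06-\epsilon-\delta_P)\log|\cM|\le2$ by \eqref{E2} and \eqref{E4}.
\end{proof}

\subsection{Linear code attaining the bound}
We use $G=\FF_{2^\kappa}$ with $2^\kappa\ge5^\ell$ in all stages. In stages of type $2$ we keep the weights \eqref{E3}. For stages of type $3$ we prepare five weight vectors. Vector $0$ has $\lambda_0=1$ and all other weights $0$. For $1\le k\le4$, vector $k$ has $\lambda_k=-2$, $\lambda_*=-1$, and all other weights $1$. Each vector has sum $1$. For $0\le k\le4$, vector $k$ blocks every $A_i$ with $i\ne k$.

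We run the network $5^\ell$ times in parallel with independent keys, once for each assignment of vectors to the stages of type $3$. Each run delivers one symbol to Bob. Whichever sets Eve chooses, $4^\ell$ runs block her in every stage. By Lemma \ref{L2}, the distribution of her view depends only on the other $5^\ell-4^\ell$ symbols. The coset code with $N=5^\ell$ and $\mu=4^\ell$ therefore attains rate $(4/5)^\ell$. This completes the proof of Theorem \ref{Th1}.

\subsection{Optimality of the exponential order}
\begin{proof}[Proof of Theorem \ref{Th2}]
Let $\mu$ be the minimum over $A\in\cA$ of the maximum flow from Alice to Bob after $A$ is deleted. Take a minimizing $A$ and a minimum cut $D$ of the remaining graph. Under (R1), Bob's input is a function of the symbols on $A\cup D$. So \eqref{E2} gives $C_P\le\mu$, and we may assume $\mu\ge1$.

Let $\Pi$ be the number of paths from Alice to Bob, and let $c(P)$ be the smallest capacity on a path $P$. Along each path $P$ we forward $c(P)$ symbols of $\FF_{2^\kappa}$. An edge $e$ then carries at most $\Pi c(e)$ symbols, so length $n=\Pi\kappa$ suffices. For every $A$, the paths avoiding $A$ carry at least $\mu$ symbols, because a path decomposition of a flow puts at most $c(P)$ on $P$. For large $\kappa$, the coset code gives $C_L\ge\mu/\Pi$.

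Finally, $\Pi$ is at most the product of the non-zero out-degrees. These sum to $|E|$, and $d\le3^{d/3}$ for every positive integer $d$. Hence $\Pi\le3^{|E|/3}$.
\end{proof}

\begin{remark}
If we instead time-share among maximum flows, one for each maximal wiretap set, the same argument bounds $C_P/C_L$ by the number of such sets. So an exponential gap needs exponentially many wiretap sets. In $\cS_\ell$, they arise from independent choices among four or five sets per stage.
\end{remark}

\section{Loss caused by active attacks}\label{S4}
We next show that codes secure against passive attacks cannot always be replaced by codes of comparable rate that are secure against active attacks.

\begin{theorem}\label{Th3}
There is a network $\cN$ with $11$ edges of capacity at most $3$ and three maximal wiretap sets such that, under (R2),
\begin{align*}
C_P^0=C_P=1,\qquad C_A=C_L=0.
\end{align*}
Moreover, every code on $\cN$ with $|\cM|\ge2$ and $\epsilon<1/2$ has $\delta_A=1$.
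\end{theorem}

\begin{theorem}\label{Th4}
For every $\ell\ge1$, there is a network $\cP_\ell$ with $10\ell+1$ edges of capacity at most $3$ such that, under (R1),
\begin{align*}
C_P^0=C_P=1,\qquad C_A^0\le\sqrt{12/\ell}.
\end{align*}
\end{theorem}

\subsection{A non-linear cell over $\FF_2$}
Both networks are built from a {\it cell} with relays $v_1,v_2,v_3,w$ and ten edges. Each $v_i$ has a data edge of capacity $1$, a key edge of capacity $3$ carrying $X_i$, and an edge to $w$ of capacity $2$ carrying $Y_i$. The outgoing edge of $w$ has capacity $1$ and carries $Z$. Writing $\{i,j,k\}=\{1,2,3\}$, we define
\begin{align*}
B_0:=\{X_1,X_2,X_3\},\qquad B_i:=\{X_i,Y_j,Y_k,Z\}.
\end{align*}

\begin{lemma}\label{L4}
Suppose that all three data edges carry $K\in\FF_2^n$. There is a code for the cell, with keys independent of $K$, such that $Z=K+R$ for a function $R$ of the keys. For $i=1,2,3$, the distribution of the symbols on $B_i$ does not depend on $K$.
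\end{lemma}
\begin{proof}
We treat each of the $n$ bits independently. With independent uniform bits $a_1,a_2,a_3,b_1,b_2,b_3$, define
\begin{align*}
X_i&:=(a_i,\ a_j+a_k,\ b_i),\\
Y_i=(y_i,y_i')&:=(K+a_i,\ b_i+K(a_j+a_k)),\\
Z&:=y_1y_2+y_2y_3+y_3y_1+y_1'+y_2'+y_3'.
\end{align*}
Expanding over $\FF_2$ gives $Z=K+R$ with $R=a_1a_2+a_2a_3+a_3a_1+b_1+b_2+b_3$.

For each $K$, the tuple $(a_i,b_i,y_j,y_j',y_k,y_k')$ is a bijective image of the six random bits, so it is uniform. The other symbols on $B_i$ are fixed functions of this tuple:
\begin{align*}
a_j+a_k=y_j+y_k,\qquad Z=a_i(y_j+y_k)+y_jy_k+b_i+y_j'+y_k'.
\end{align*}
This proves the lemma.
\end{proof}

If Eve flips the middle bit of $X_i$, then $Z$ changes by $K$ and she learns $K$. The next two subsections show that this weakness is not particular to our choice of code.

\subsection{Analysis with a key server}
The network $\cN$ consists of one cell and a unit edge from the server to Bob. The data edges start at Alice, the key edges start at the server, and $Z$ goes to Bob. The maximal wiretap sets are $B_1,B_2,B_3$.

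\begin{proof}[Proof of Theorem \ref{Th3}]
We use Lemma \ref{L4} with $K=M$, and the server sends $R$ to Bob. This gives $C_P^0\ge1$. In any code, the server's symbol to Bob is independent of $M$, so $I(M;U_B)\le H(Z)\le n$. Hence $C_P\le1$.

In an arbitrary code, write $Y_i=\varphi_i(M,X_i)$ and $Z=\varphi(Y_1,Y_2,Y_3)$. Suppose that $\delta_A<1$. When Eve delivers the constants $x_1,y_2,y_3$ on $B_1$, she reads $\varphi(\varphi_1(M,x_1),y_2,y_3)$ on the last edge. This reading is a deterministic function of $M$, so it must be the same for all messages. The same holds for $B_2$ and $B_3$. Changing one argument at a time, we obtain
\begin{align*}
\varphi(\varphi_1(m,x_1),\varphi_2(m,x_2),\varphi_3(m,x_3))
=\varphi(\varphi_1(m',x_1),\varphi_2(m',x_2),\varphi_3(m',x_3))
\end{align*}
for all messages $m,m'$ and all keys. So Bob's input does not depend on the message, and $\epsilon\ge1/2$ when $|\cM|\ge2$. This proves the last assertion and $C_A=0$.

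In a linear code, write $Z=\sum_i(W_i+\xi_i(X_i))$ as in Lemma \ref{L3}, where $W_i$ is a function of $M$. The view $V_i$ on $B_i$ determines $W_i$. Bob's input is a function of $W_1+W_2+W_3$ and the server's output, which is independent of $M$. Hence
\begin{align*}
I(M;U_B)\le\sum_{i=1}^3H(W_i)\le\sum_{i=1}^3I(M;V_i).
\end{align*}
By \eqref{E1}, we have $(1-\epsilon-3\delta_P)\log|\cM|\le4$, so $C_L=0$.
\end{proof}

\subsection{Analysis with randomness at the source}
The network $\cP_\ell$ has a unit edge from Alice to a relay $u$, followed by $\ell$ cells in parallel. We denote the symbol on the first edge by $K$. All data edges start at $u$, all key edges start at Alice, and the outputs $Z_1,\dots,Z_\ell$ go to Bob. Eve chooses $B_0$ in one cell and one of $B_1,B_2,B_3$ in each other cell.

In \cite{HC}, security against active attacks forces a repeated entry in every row and column of the relay's tables. We need a quantitative three-dimensional statement about such repetitions. A {\it line} of $\cK^3$ is obtained by fixing two coordinates.

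\begin{lemma}\label{L5}
Let $\cK$ be a non-empty finite set, and let $f$ be a function on $\cK^3$ that takes at least $N$ values. Then some value occurs on some line at least once and at most $|\cK|N^{-1/3}$ times.
\end{lemma}
\begin{proof}
Let $\nu$ be the smallest positive multiplicity of a value on a line. Start at any point of a level set of $f$. Moving within the level set along the first, second, and third coordinates in turn, we reach at least $\nu$, $\nu^2$, and $\nu^3$ distinct points. Thus $N\nu^3\le|\cK|^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th4}]
{\bf Step (1):} For every maximal wiretap set, $K$ and Eve's view determine Bob's input. So $C_P\le1$ by \eqref{E2}.

For achievability, take $K$ uniform, use Lemma \ref{L4} with independent keys in each cell, and define $M:=Z_1+\dots+Z_\ell$. Suppose that Eve reads $B_0$ in cell $t$. Her whole view $V$ is independent of $K$, and $M=K+R_t+\sum_{s\ne t}Z_s$, where every term except $K$ is a function of $V$. Hence $M$ is uniform and independent of $V$. To send $m$, Alice draws $K$ and the keys from their conditional distribution given $M=m$. This gives $C_P^0=1$.

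{\bf Step (2):} Consider any code with $\epsilon=\delta_A=0$. Put $r:=\log|\cM|>0$ and $\theta:=r^2/(12n)$. Let $\Omega_0$ be the set of tuples $\omega$, consisting of $K$ and all keys, that Alice sends with positive probability for some message. From now on, $Z_t$ denotes the output of cell $t$ without replacement. It is a function of $\omega$, and $(Z_1,\dots,Z_\ell)$ determines the message.

A {\it probe} of a cell is a passive or constant attack on one of $B_1,B_2,B_3$. Its readings are a function of $\omega$ and are not affected by attacks on other cells. We choose a probe and a value of its readings for each cell in turn. Let $\Omega_t$ be the set of $\omega\in\Omega_0$ that give the chosen readings in cells $1,\dots,t$. Let $\cK_t$ be the set of values of $K$ on $\Omega_t$, and let $s_t$ be the number of constant attacks among these probes. We maintain the following conditions, which hold for $t=0$.
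\begin{description}
\item[(C1)] The set $\Omega_t$ is non-empty, and $(Z_1,\dots,Z_t)$ takes at most $2^{\theta s_t}$ values on it.
\item[(C2)] $\log|\cK_t|\le n-s_tr/6-(t-s_t)\theta$.
\end{description}

{\bf Step (3):} Assume the conditions for $t-1$. By (C2), we have $s_{t-1}\le6n/r$, so $\theta s_{t-1}\le r/2$. Eve is allowed to use the chosen probes in the first $t-1$ cells, to read $B_0$ in cell $t$, and to read $B_1$ in the later cells. Fix a view of this attack that arises from an element of $\Omega_{t-1}$.

By perfect secrecy, the tuples giving this view include a tuple for each of the $2^r$ messages. These tuples lie in $\Omega_{t-1}$. They share the keys $x_1,x_2,x_3$ of cell $t$ and the values of $Z_{t+1},\dots,Z_\ell$. By (C1), the output $Z_t$ takes at least $2^{r/2}$ values on them.

Write the maps of cell $t$ as $Y_i=\varphi_i(K,X_i)$ and $Z_t=\varphi(Y_1,Y_2,Y_3)$, and define on $\cK_{t-1}^3$
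\begin{align*}
f(q_1,q_2,q_3):=\varphi(\varphi_1(q_1,x_1),\varphi_2(q_2,x_2),\varphi_3(q_3,x_3)).
\end{align*}
This function takes at least $2^{r/2}$ values on the diagonal. We apply Lemma \ref{L5} and, by symmetry, assume that the line is in the first direction. Then there are $q_2,q_3,\zeta$ such that
\begin{align*}
L:=\{q\in\cK_{t-1}:f(q,q_2,q_3)=\zeta\}\quad\text{satisfies}\quad1\le|L|\le2^{-r/6}|\cK_{t-1}|.
\end{align*}

{\bf Step (4):} Choose $\omega^*\in\Omega_{t-1}$ with $K\in L$. Let $\Omega'$ consist of the elements of $\Omega_{t-1}$ that give the same $(X_1,Y_2,Y_3)$ in cell $t$ as $\omega^*$. On $\Omega'$, the output $Z_t$ is a function of $K$. There are two cases.

Suppose that $Z_t$ takes more than $2^\theta$ values on $\Omega'$. We use the passive probe on $B_1$. Among the values of $Z_t$ on $\Omega'$, we select one that arises from the fewest values of $K$, and let $\Omega_t$ be the corresponding part of $\Omega'$. Then $Z_t$ is constant on $\Omega_t$, and $|\cK_t|\le2^{-\theta}|\cK_{t-1}|$.

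Otherwise, we use the constant attack on $B_1$ that delivers $x_1$, $\varphi_2(q_2,x_2)$, and $\varphi_3(q_3,x_3)$. Eve reads the original $(X_1,Y_2,Y_3)$ and the value $f(K,q_2,q_3)$. We select the readings given by $\omega^*$, so $\Omega_t=\{\omega\in\Omega':K\in L\}$. Then $Z_t$ takes at most $2^\theta$ values on $\Omega_t$, and $|\cK_t|\le2^{-r/6}|\cK_{t-1}|$.

In both cases, (C1) and (C2) hold for $t$.

{\bf Step (5):} Step (3) with $t=1$ gives $2^{r/2}\le|\cK_0|\le2^n$, so $\theta\le r/6$. Hence (C2) with $t=\ell$ gives $0\le n-\ell\theta$. This is $r/n\le\sqrt{12/\ell}$.
\end{proof}

\section{Reduction theorem for non-linear codes}\label{S5}
The proof of Theorem \ref{Th4} may select views of very small probability. The next theorem shows that, under (R1), the loss disappears on every network once a vanishing leakage is accepted.

\begin{theorem}\label{Th5}
Under (R1), every network satisfies $C_A=C_P$. More precisely, a code of length $n$ with passive leakage $\delta_P$ can be converted into a code of length $n+O(\sqrt n)$ with the same message set, the same error, and active leakage at most
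\begin{align*}
|\cA|\,\delta_P+O(n2^{-\sqrt n}).
\end{align*}
The implied constants depend only on the network.
\end{theorem}

\subsection{Construction of the code}
Under (R1), Alice knows the symbol $Y_e$ that each edge carries when nothing is replaced. She can therefore authenticate the input of every relay. Nodes that cannot be reached from Alice send constants. We build these constants into the code and disregard such nodes and their edges.

Let $\kappa:=\lceil\sqrt n\rceil$ and $\FF:=\FF_{2^\kappa}$. We identify the possible inputs of each relay with distinct vectors in $\FF^d$, where $d=O(n)$ is odd. Following \cite{CDFPW}, we define
\begin{align*}
g(x,\rho):=\rho^{d+2}+\sum_{i=1}^dx_i\rho^i.
\end{align*}
For fixed $(x',\alpha,\beta)\ne(x,0,0)$ and uniform $\rho\in\FF$, we have
\begin{align}
\Pr\big(g(x',\rho+\alpha)=g(x,\rho)+\beta\big)\le(d+1)2^{-\kappa}.\label{E7}
\end{align}
Indeed, the difference of the two sides is a polynomial in $\rho$ of degree at most $d+1$. If $\alpha\ne0$, its coefficient of $\rho^{d+1}$ is $(d+2)\alpha=\alpha$. If $\alpha=0$, it is the non-zero polynomial $\sum_i(x_i'-x_i)\rho^i-\beta$.

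In the new code, each edge carries a {\it main symbol} and several {\it shares}. The main symbol is a letter of the old alphabet or a new letter $\perp$. Alice's main symbols are those of the old code. For each relay $v$, she computes its correct input $x_v$ and draws an independent uniform $\rho_v\in\FF$. She splits $(\rho_v,g(x_v,\rho_v))$ into uniformly random additive shares, one for each path from Alice to $v$. Each share travels along its path in its own slot.

A relay $v$ forwards the shares for other relays unchanged. It adds up its own shares to obtain $(\rho',\sigma')$. It {\it accepts} if its main input $x'$ contains no $\perp$ and $\sigma'=g(x',\rho')$. In that case it applies its old map to $x'$. Otherwise it sends $\perp$ as every main symbol. Bob applies the old decoder to his main symbols.

Without replacement, all relays accept, so the error is unchanged. The number of paths depends only on the network, so the length increases by $O(\kappa)$.

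\subsection{Leaked information of the code}
\begin{proof}[Proof of Theorem \ref{Th5}]
{\bf Step (1):} First, consider an attack confined to a fixed $A\in\cA$. Call a node {\it shielded} if some path from Alice to it avoids $A$, and {\it exposed} otherwise. We regard Alice as a shielded node that always accepts. Every edge entering an exposed node belongs to $A$ or leaves an exposed node. Hence the correct inputs and outputs of all exposed nodes are functions of $Y_A:=(Y_e)_{e\in A}$.

Let $(\alpha_v,\beta_v)$ be the sum of all changes that Eve makes to the shares for $v$. In the {\it ideal execution}, a shielded relay $v$ accepts exactly when $(x',\alpha_v,\beta_v)=(x_v,0,0)$. Everything else is as in the real execution.

Fix the message, the random numbers of the old code, and the shares that Alice sends on paths meeting $A$. In the ideal execution, these determine all main symbols and all of Eve's actions. For a shielded relay $v$, at least one share has not been fixed, so $\rho_v$ is still uniform. The two executions agree unless the ideal triple of some shielded relay differs from $(x_v,0,0)$ and nevertheless passes the real test. By \eqref{E7}, this has probability at most
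\begin{align*}
\eta:=|E|(d+1)2^{-\kappa}.
\end{align*}

{\bf Step (2):} We show that Eve's ideal view can be generated from $Y_A$ alone. The simulator first draws the shares on the paths meeting $A$. For a shielded relay, these are independent and uniform. For an exposed relay $v$, it computes $x_v$ from $Y_A$ and follows Alice's rule.

The simulator then runs Eve. It records the current values of these shares, the main symbols sent by exposed relays, and the decisions of shielded relays. These records suffice at each step, as follows.
\begin{itemize}
\item When Eve reads $e\in A$, all shares on $e$ are recorded. If the tail of $e$ is exposed, the main symbol is recorded too. If the tail is shielded, the main symbol is $Y_e$ or $\perp$ according to the tail's decision.
\item An exposed relay receives only symbols delivered on $A$ or sent by exposed relays. So the simulator can compute its output.
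\item For a shielded relay $v$, Eve's actions and readings determine $(\alpha_v,\beta_v)$. If an incoming edge belongs to $A$ or leaves an exposed relay, the simulator knows both its delivered and its correct main symbol. Any other incoming edge has the correct main symbol exactly when its tail accepted. So the simulator can compute the decision of $v$.
\end{itemize}
Thus the ideal views for two messages are within distance $\delta_P$. By Step (1), the real views are within distance $\delta_P+2\eta$.

{\bf Step (3):} Finally, consider an attack that chooses its edges adaptively. For each $A\in\cA$, modify the attack so that it stops just before it would read an edge outside $A$. The modified attack is confined to $A$. Every original view whose set of read edges is exactly $A$ keeps its probability, for every message. Summing the contributions of these views over $A\in\cA$, we obtain
\begin{align*}
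\delta_A\le|\cA|(\delta_P+2\eta).
\end{align*}
This is the stated bound. It implies $C_A\ge C_P$, and the opposite inequality holds by definition.
\end{proof}

\section{Conclusion}\label{S6}

\begin{table}[htbp]
\caption{Capacities of the networks in this paper}
\label{T2}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
network & randomness & $C_L$ & $C_A^0$ & $C_A$ & $C_P^0=C_P$\\
\hline
$\cS_\ell$ & (R1) & $(4/5)^\ell$ & $1$ & $1$ & $1$\\
$\cP_\ell$ & (R1) & not computed & $\le\sqrt{12/\ell}$ & $1$ & $1$\\
$\cS_3$ with a key server & (R2) & $0$ & $1$ & $1$ & $1$\\
$\cN$ & (R2) & $0$ & $0$ & $0$ & $1$\\
\hline
\end{tabular}
\end{table}

We have studied the cost of linearity and of active attacks on acyclic unicast networks with deterministic relays and general wiretap sets. Table \ref{T2} lists our examples.

When only the source has randomness, linear codes can lose a factor exponential in the number of edges, and they never lose more than an exponential factor. In the same model, the effect of active attacks depends on the secrecy criterion. They can reduce the zero-error, perfect-secrecy capacity by an unbounded factor, but they cost no rate when the error and the leakage only have to vanish. When the randomness is moved from the source to a key server, both losses can be total.

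Several problems remain. Under (R1), the base of the worst-case loss of linear codes lies between $(5/4)^{1/35}$ and $3^{1/3}$ per edge, and we do not know its value. We also do not know whether $C_P^0/C_A^0$ can be super-polynomial in $|E|$ under (R1). Finally, our codes keep the message secret under an active attack but do not guarantee its delivery. The cost of linearity when delivery is also required is left for future work.

\end{document}
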